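\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,float}
\floatstyle{ruled}
\newfloat{algorithm}{htbp}{loa}
\floatname{algorithm}{Algorithm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\g}{\mathsf{g}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\dd}{\,\mathrm{d}}
\allowdisplaybreaks
\title{Randomized Midpoints for Log-Concave Sampling with Sublinear Dependence on the Condition Number}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider sampling from $\pi\propto e^{-f}$ on $\R^d$, where $f$ is $m$-strongly convex and $L$-smooth, with $\kappa=L/m$. The randomized midpoint method of Shen and Lee reaches 2-Wasserstein error $\epsilon\sqrt{d/m}$ with $\tilde O(\kappa^{7/6}/\epsilon^{1/3}+\kappa/\epsilon^{2/3})$ gradient queries. Under the same assumptions, and without a warm start, we reach this error with
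\[
\kappa^{2/3}\,(\kappa/\epsilon)^{o(1)}
\]
queries, in every dimension. For total variation error $\epsilon$, the cost is $\kappa^{2/3}(\kappa d/\epsilon)^{o(1)}$. Earlier bounds were either at least linear in $\kappa$, such as $\kappa(\kappa d/\epsilon)^{o(1)}$, or polynomial in $d$, such as $\tilde O(\kappa^{2/3}d^{1/3})$.

The algorithm corrects a high-order approximation of Hamiltonian dynamics at two random midpoints. The analysis gives an elementary proof of accelerated entropy decay that works in discrete time and tolerates random numerical errors.
\end{abstract}

\section{Introduction}

Drawing a sample from a log-concave density $\pi\propto e^{-f}$ is a basic task in Bayesian statistics and in randomized algorithms. The standard model assumes $mI\preceq\nabla^2f\preceq LI$ and counts evaluations of $\nabla f$. In this model, minimizing $f$ takes about $\sqrt\kappa$ queries in any dimension, where $\kappa=L/m$. We ask how much of this acceleration is available to a sampler whose cost does not grow polynomially with the dimension.

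Shen and Lee \cite{SL} measure the error against the diameter $\sqrt{d/m}$ of the problem. Given the minimizer of $f$, the task is to output $X$ with
\begin{equation}\label{eq:goal}
W_2(X,\pi)\le\epsilon\sqrt{d/m}.
\end{equation}
Their main theorem does so with $\tilde O(\kappa^{7/6}/\epsilon^{1/3}+\kappa/\epsilon^{2/3})$ queries, and they suggest $\kappa$ as a natural barrier in high dimension.

Two lines of work have since improved this bound. The first lowers the dependence on dimension and accuracy. Smoothed Picard Hamiltonian Monte Carlo \cite{Picard} reduced the power of $d$, and OpenAI \cite{OAI} then obtained $d^{o(1)}$ queries for $\kappa=2$. Guo et al.\ \cite{Guo} and Zou and Wang \cite{ZW} extended this to $\kappa(\kappa d/\epsilon)^{o(1)}$. The second line obtains sublinear dependence on $\kappa$ \cite{ACZ,CCRZ,BPS,YGC}, but always at the price of a power of $d$.

We obtain both improvements at once. Our algorithm achieves \eqref{eq:goal} with $\kappa^{2/3}(\kappa/\epsilon)^{o(1)}$ queries. To our knowledge, this is the first bound that is sublinear in $\kappa$ and has no polynomial dependence on $d$. Table \ref{tb} compares it with earlier results.

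\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
\textbf{Algorithm}&\textbf{Error}&\textbf{Start}&\textbf{Queries}\\\hline\hline
Randomized midpoint \cite{SL}&\eqref{eq:goal}&cold&$\tilde O(\kappa^{7/6}/\epsilon^{1/3}+\kappa/\epsilon^{2/3})$\\\hline
Exact diffusion simulation \cite{CCRZ}&TV&cold&$\tilde O(\kappa^{2/3}d^{1/3})$\\\hline
Piecewise deterministic, see \cite[Table 1]{ZS}&TV&cold&$\tilde O(\kappa^{1/2}d)$\\\hline
Accelerated proximal \cite{BPS,YGC}&TV&warm&$\tilde O(\kappa^{1/2}d^{1/4})$\\\hline
Subpolynomial proximal \cite{OAI,Guo,ZW}&TV&cold&$\kappa\,(\kappa d/\epsilon)^{o(1)}$\\\hline\hline
Theorem \ref{thm:main}&\eqref{eq:goal}&cold&$\kappa^{2/3}(\kappa/\epsilon)^{o(1)}$\\\hline
Theorem \ref{thm:tv}&TV&cold&$\kappa^{2/3}(\kappa d/\epsilon)^{o(1)}$\\\hline
\end{tabular}
\caption{Gradient complexity without higher-order smoothness.}\label{tb}
\end{table}

The result has two limitations. First, the known lower bound in total variation is of order $\min(d,\sqrt\kappa)$ \cite{ZSg}, and we do not know whether the exponent $2/3$ is optimal. Second, our subpolynomial factor is $\exp((\log M)^{2/3+o(1)})$, with $M=\kappa/\epsilon$ or $M=\kappa d/\epsilon$. The factor in \cite{ZW} has $1/2$ in place of $2/3$, which they show is optimal in $d$ at fixed $\kappa$. So their total variation bound remains better when $\kappa$ is very small.

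\subsection{Contributions}

An accelerated sampler keeps its momentum for many steps. During that time nearby trajectories need not contract, so we measure progress by relative entropy. The obstacle is that the dimension-free accuracy of high-order integrators relies on equilibrium, and a cold chain is far from equilibrium. Our proof has three parts.
\begin{enumerate}
\item We bound the residual of a collocation method by the current relative entropy, and we correct it at two independent random midpoints. The leading error then has mean zero whether the step is read forward or backward in time.
\item We prove accelerated entropy decay from a three-point inequality for Wasserstein envelopes of the entropy. The proof uses only finite steps and couplings, so it absorbs mean-zero errors.
\item We give a self-contained, dimension-free version of the noisy mean routine of \cite{OAI}. It returns a smoothed gradient plus Gaussian noise, and this noise becomes part of the noise that the chain needs anyway.
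\end{enumerate}

\subsection{Paper Organization}

Section \ref{sec:back} reviews the methods we build on, and Section \ref{sec:not} fixes notation. Section \ref{sec:alg} states the algorithm and the results. The proofs are in the appendices. Appendix \ref{app:reg} treats regularity of smoothed gradients and flows, Appendix \ref{app:chan} constructs the noisy gradients, Appendix \ref{app:disc} bounds the discretization error, Appendix \ref{app:ent} proves the entropy estimates, and Appendix \ref{app:main} proves the theorems.

\section{Background}\label{sec:back}

\subsection{Choosing the Markov Process}

Shen and Lee discretize the underdamped Langevin diffusion with high friction, which needs time of order $\kappa$. With low friction, Lu \cite{Lu} proved that entropy decays in time of order $\sqrt\kappa$. Mitra, Srinivasan, Wang and Wibisono \cite{MSWW} proved the analogous result for randomized Hamiltonian Monte Carlo; see also \cite{BR}. These proofs bound a second time derivative of the squared Wasserstein distance. Our three-point inequality is a finite-step substitute for that bound.

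Our chain alternates Hamiltonian flow with a partial refreshment of the velocity and a short step of the proximal sampler \cite{LST,CCSW}. We convert transport errors into entropy by the shifted chain rule of \cite{AC}.

\subsection{Discretizing the Process}

Collocation \cite{LSV} replaces the force along a trajectory by a polynomial in time. The randomized midpoint method \cite{SL} instead estimates its integral without bias. We apply the second method to the residual of the first. As in \cite{Picard}, we work with a Gaussian smoothing of $\pi$, whose gradient must then be estimated.

The following ideas are due to \cite{OAI}: returning a smoothed gradient with almost exactly Gaussian noise, producing it from a probability flow and a Gaussian-preserving centering flow, and absorbing the noise of recursive calls in their inputs. Zou and Wang \cite{ZW} made that construction uniform in the order of approximation. Both rely on dimension-free bounds for derivative tensors. Appendices \ref{app:reg} and \ref{app:chan} follow this plan, and prove everything in the form we need.

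\section{Notations and Definitions}\label{sec:not}

We write $|\cdot|$ for the Euclidean or Hilbert--Schmidt norm, and $\|X\|=(\E|X|^2)^{1/2}$. For $y\in\R^d$, let $[y]=\sqrt d+|y|$. The standard Gaussian law is $\N$, and $G,G',\dots$ are independent samples from it. Inside $W_2$ and $\KL$, a random vector stands for its law.

The letters $c,C$ denote positive absolute constants. The integer $k$ is the order of approximation, and it always exceeds a large absolute constant. The letter $P$ denotes a positive quantity that is at most $k^{C}$. The values of $c$, $C$ and $P$ may change from line to line.

On an interval $[0,\theta]$, let $t_1,\dots,t_k$ be the Chebyshev nodes and $l_1,\dots,l_k$ their Lagrange polynomials. We use $\sum_j|l_j|\le k$, and Markov's inequality $|p'|\le2k^2\sup|p|/\theta$ for polynomials of degree at most $k$.

\subsection{Assumptions on $f$}

As in \cite{SL}, $f$ is $C^2$, $mI\preceq\nabla^2f\preceq LI$, and the minimizer is given. We translate and rescale so that the minimizer is $0$ and $L=1$. The goal becomes $W_2\le\epsilon\sqrt{\kappa d}$.

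For $0<s\le1/2$, write $\pi_s=\pi*N(0,sI)\propto e^{-f_s}$ and $g_s=\nabla f_s$. Given $y$, let $X$ have density proportional to $\exp(-|x|^2/2-f(y+\sqrt s\,x))$. Then
\begin{equation}\label{eq:gs}
g_s(y)=\E\nabla f(y+\sqrt sX)=-\E X/\sqrt s,\qquad\nabla g_s(y)=(I-\operatorname{Cov}X)/s.
\end{equation}
The Brascamp--Lieb and Cram\'er--Rao inequalities give $(\kappa+s)^{-1}I\preceq\nabla g_s\preceq I$. Also $|g_s(y)-\nabla f(y)|\le\sqrt s\|X\|\le\sqrt{sd}+s|g_s(y)|$, so
\begin{equation}\label{eq:size}
|g_s(y)|\le2[y],\qquad|g_s(y)-\nabla f(y)|\le3\sqrt s\,[y].
\end{equation}

\subsection{Wasserstein Distance and Relative Entropy}

The distance $W_2(\mu,\nu)$ is the infimum of $\|X-Y\|$ over couplings of $\mu$ and $\nu$. We use the following standard facts \cite{BGL}.
\begin{itemize}
\item[(F1)] An $a$-strongly log-concave $\nu$ has Poincar\'e constant at most $1/a$, and
$W_2^2(\mu,\nu)\le\frac2a\KL(\mu\|\nu)\le a^{-2}\E_\mu|\nabla\log(\mu/\nu)|^2$.
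Its second moment about the mode is at most $d/a$.
\item[(F2)] $\KL(\sqrt{1-\gamma}\,V+\sqrt\gamma\,G\,\|\,\N)\le(1-\gamma)\KL(V\|\N)$ if $G$ is independent of $V$.
\item[(F3)] $\KL(X+\sigma G\,\|\,X'+\sigma G)\le\|X-X'\|^2/(2\sigma^2)$ if $G$ is independent of $(X,X')$.
\end{itemize}
We also use that $\log\det(I+M)\ge\operatorname{tr}M-|M|^2$ when $\|M\|_{\rm op}\le1/2$, which follows from the power series.

\section{Algorithms and Results}\label{sec:alg}

\subsection{Hamiltonian Dynamics for the Smoothed Target}

Fix a smoothing scale $\eta\le c$ and set
\[
U(q)=f_\eta(\sqrt\eta\,q),\qquad\rho\propto e^{-U},\qquad\Pi=\rho\otimes\N,\qquad\gamma=\sqrt{\eta/\kappa}.
\]
Then $\frac12\gamma^2I\preceq\nabla^2U\preceq\eta I$. Let $\Phi_t=(Q_t,V_t)$ be the flow of $\dot q=v$, $\dot v=-\nabla U(q)$. It preserves $\Pi$. Our convergence proof rests on two of its properties.

\begin{lem}\label{lem:flow}
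Let $0<h\le1$.
\begin{enumerate}
\item[(a)] $|Q_{\pm h}(q,v)-Q_{\pm h}(q-u,v-\delta)|^2\le|u|^2\pm2h\langle u,\delta\rangle+2h^2|\delta|^2$ for all $q,v,u,\delta\in\R^d$.
\item[(b)] For random vectors $q',q''$ and an independent $G$,
\[
\KL(Q_{\pm h}(q',G)\,\|\,\rho)\le\KL(q''\|\rho)+3\|q'-q''\|^2/h^2.
\]
\end{enumerate}
\end{lem}

\subsection{Noisy Smoothed Gradients}

A \emph{$(\tau,A,\varepsilon)$-channel at scale $s$} is a randomized procedure $\mathcal K$, using queries to $\nabla f$, with two properties. For fixed internal randomness, it is $2$-Lipschitz in its input. For every $y\in\R^d$,
\[
W_2\big(\mathcal K(y+\tau\sqrt s\,G),\ N(g_s(y),A^2sI)\big)\le\varepsilon[y].
\]
Thus a channel turns a noisy copy of $y$ into a noisy copy of $g_s(y)$.

\begin{lem}\label{lem:chan}
Let $B=\exp(Ck^{2/3}\log^{1/3}k)$ for a suitable $C$. At every scale $s\le1/B$, there is a $(1/B,B,C2^{-ck})$-channel that makes at most $B$ queries.
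\end{lem}

\subsection{The Two-Midpoint Method}

Let $h=k^{-3}$. To approximate $\Phi_h(q,v)$, start with the polynomial $p=0$ on $[0,h]$, and define
\[
\hat Q_t=q+tv-\int_0^t(t-t')\,p(t')\dd t'.
\]
Replace $p$ by $\sum_jl_j\nabla U(\hat Q_{t_j})$ and update $\hat Q$, for $k$ rounds. The final \emph{residual} is $R_t=\nabla U(\hat Q_t)-p(t)$. Draw $\alpha,\alpha'$ independently and uniformly from $[0,h]$, and set
\begin{equation}\label{eq:step}
q^+=\hat Q_h-h(h-\alpha)R_\alpha,\qquad v^+=v-\int_0^hp(t)\dd t-(h-\alpha)R_\alpha-\alpha'R_{\alpha'}.
\end{equation}
The residual is a function of $z=(q,v)$. It is tiny at equilibrium, and it grows only with the entropy.

\begin{lem}\label{lem:res}
Assume $2^{-k}\le\gamma$. For $t\in[0,h]$, the map $R_t$ is $P\eta$-Lipschitz, and every random $Z\in\R^{2d}$ satisfies
\[
\|R_t(Z)\|+\|\nabla R_t(Z)\|\le P\eta\big(\KL(Z\|\Pi)^{1/2}+2^{-k}\sqrt d/\gamma\big).
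\]
\end{lem}

Write $\rho^\zeta(q\mid y)\propto\exp(-U(q)-|q-y|^2/(2\zeta^2))$. Algorithm \ref{alg} describes one epoch of the chain. The positions $q$ and the pair $(q^+,v^+)$ are never computed. Only their noisy observations $Y_n$ are, and Lemma \ref{lem:impl} shows how to pass from $Y_{n-1}$ to $Y_n$ with $P$ channel calls.

\begin{algorithm}
\caption{Epoch$(y_0)$}\label{alg}
\begin{enumerate}\itemsep0pt
\item Draw $q\sim\rho^h(\cdot\mid y_0)$ and $v\sim\N$.
\item For $n=1,\dots,N$:
\begin{enumerate}\itemsep0pt
\item Form $(q^+,v^+)$ from $(q,v)$ by \eqref{eq:step}.
\item Set $Y_n=(y_n,w_n)=(q^+,\sqrt{1-\gamma}\,v^++\sqrt\gamma\,G)+\sqrt\gamma\,G'$, with $G'\in\R^{2d}$.
\item Draw $q\sim\rho^{\sqrt\gamma}(\cdot\mid y_n)$ and $v\sim N\big(\frac{w_n}{1+\gamma},\frac{\gamma}{1+\gamma}I\big)$.
\end{enumerate}
\item Draw $n\in\{2,\dots,N-1\}$ with probability $\omega_n\propto(n-1)(N-n)$.
\item Return $y_n+\sqrt{h^2-\gamma}\,G$.
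\end{enumerate}
\end{algorithm}

The exponent $2/3$ arises as follows, ignoring subpolynomial factors. An epoch needs about $1/\gamma$ steps, and each step has room for noise of variance $\gamma$. The channels add variance $\eta^2$ per step. By Lemma \ref{lem:res}, the midpoints multiply the entropy by at most $1+\eta^2$ per step. Both effects are harmless if $\eta^2\le\gamma=\sqrt{\eta/\kappa}$, which gives $\eta=\kappa^{-1/3}$ and $1/\gamma=\kappa^{2/3}$. Precisely, we set
\begin{equation}\label{eq:par}
k=\lceil C_0\log(2\kappa/\epsilon)\rceil,\qquad\eta=\kappa^{-1/3}B^{-4},\qquad N=\lceil k^{C_1}/\gamma\rceil,
\end{equation}
where first $C_1$ and then $C_0$ are chosen as large absolute constants.

\begin{thm}[Main Result]\label{thm:main}
Let $f\in C^2(\R^d)$ satisfy $0\prec mI\preceq\nabla^2f\preceq LI$, let its minimizer be given, and let $0<\epsilon<1$. Normalize $f$ as in Section \ref{sec:not} and use the parameters \eqref{eq:par}. Start from $\sqrt{1+h^2}\,G$, run $k$ epochs, and apply the denoising steps of Appendix \ref{app:main}. In the original coordinates, the output $X$ satisfies $W_2(X,\pi)\le\epsilon\sqrt{d/m}$. On every run, the number of gradient queries is at most
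\[
\kappa^{2/3}\exp\big(C(\log M)^{2/3}(\log\log M)^{1/3}\big),\qquad M=16\kappa/\epsilon.
\]
\end{thm}

Besides querying $\nabla f$, the algorithm only draws Gaussian vectors and forms linear combinations.

\subsection{A Total Variation Guarantee}

Since the cost is subpolynomial in $1/\epsilon$, we can afford a very small Wasserstein error and pass to total variation.

\begin{thm}\label{thm:tv}
Under the assumptions of Theorem \ref{thm:main}, one can output $X$ with $\mathrm{TV}(X,\pi)\le\epsilon$ within the same query bound, with $M=16\kappa d/\epsilon$.
\end{thm}

\appendix

\section{Properties of Smoothed Gradients and Their Flows}\label{app:reg}

\subsection{Regularity in Space}

For a smooth $\phi:\R^a\to\R^b$, let $\|\nabla^j\phi\|_*$ be the supremum over $z$ of the operator norm of $\nabla^j\phi(z):(\R^a)^{\otimes j}\to\R^b$. Thus $|\nabla^j\phi|\le\sqrt b\,\|\nabla^j\phi\|_*$. Put
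\[
M_\phi(x)=\sum_{j\ge1}\|\nabla^j\phi\|_*\,x^j/j!,
\]
and call $\phi$ \emph{$K$-regular} if $M_\phi(1/K)\le1$.

The majorant $M_\phi$ is a seminorm in $\phi$. Operator norms multiply under tensor products, so Fa\`a di Bruno's formula gives $M_{\psi\circ\phi}\le M_\psi\circ M_\phi$. It follows that, if vector fields $b_t$ satisfy $M_{b_t}(2x)\le x/\theta$, then
\begin{equation}\label{eq:major}
\text{their flow over any time at most $\theta$ satisfies }M(x)\le2x.
\end{equation}
Indeed, this holds for each Picard iterate by induction, and it passes to the limit.

\begin{lem}\label{lem:appell}
Let $X$ be $1$-strongly log-concave. Define symmetric tensors $A_j$ by
$e^{\langle\xi,x\rangle}/\E e^{\langle\xi,X\rangle}=\sum_j\langle A_j(x),\xi^{\otimes j}\rangle/j!$.
Then $\|\langle S,A_j(X)\rangle\|\le j!\,|S|$ for every symmetric tensor $S$. Moreover, $\|\nabla^jg_s\|_*\le j!\,s^{(1-j)/2}$ for $j\ge1$.
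\end{lem}

\begin{proof}
For $j\ge1$ we have $\E A_j(X)=0$ and $\partial_i\langle S,A_j\rangle=j\langle S[e_i],A_{j-1}\rangle$. The first claim follows from the Poincar\'e inequality by induction. For $X$ as in \eqref{eq:gs}, replacing $y$ by $y+\sqrt s\,\xi$ tilts the law of $y+\sqrt sX$ by $e^{\langle\xi,X\rangle}$. So, for a unit vector $a$,
\[
s^{j/2}\big\langle S,\nabla^j\langle a,g_s\rangle(y)\big\rangle=\operatorname{Cov}\big(\langle a,\nabla f(y+\sqrt sX)\rangle,\langle S,A_j(X)\rangle\big)\le\sqrt s\,j!\,|S|.\qedhere
\]
\end{proof}

Fix a center $y$ and a scale $s$. For $0\le\sigma\le1/\sqrt2$, define the \emph{gate}
\[
\g_\sigma(u)=g_{s(1-\sigma^2)}(y+\sqrt s\,u)/\sqrt s,\qquad\text{and put}\quad\Sigma=[y]/\sqrt s.
\]
A gate is $1$-Lipschitz, and $|\g_\sigma(0)|\le2\Sigma$. By Lemma \ref{lem:appell},
\begin{equation}\label{eq:gate}
M_{\g_\sigma}(x)\le2x\quad(x\le1/3),\qquad|\nabla\g_\sigma(u)-\nabla\g_\sigma(u')|\le3|u-u'|.
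\end{equation}
The second bound is in Hilbert--Schmidt norm, and uses that $\nabla^2\g_\sigma$ is symmetric in all three indices. We call an error \emph{negligible} if its $L^2$ norm is at most $C2^{-ck}\Sigma$. This property survives multiplication by $P$.

Call a law \emph{admissible} if it has a finite second moment and is a mixture of densities $e^{-V}$ with $V$ smooth and $I\preceq\nabla^2V\preceq4I$. Under one such density, integration by parts gives, for bounded smooth vector fields $u$ with bounded derivatives,
\begin{equation}\label{eq:div}
\|\langle\nabla V,u\rangle-\operatorname{div}u\|^2=\E\big[\operatorname{tr}((\nabla u)^2)+\langle u,\nabla^2V\,u\rangle\big]\le\|\nabla u\|^2+4\|u\|^2.
\end{equation}

\begin{lem}\label{lem:rev}
Let $\phi$ be $K$-regular, with $K\ge1$ and at most $2d$ components. Under any admissible law, $\|\nabla\phi\|\le CkK(\|\phi\|+2^{-k}\sqrt d)$.
\end{lem}

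\begin{proof}
It suffices to treat one density $e^{-V}$. Let $a_j=\|\nabla^j\phi\|$. Integration by parts and \eqref{eq:div} give $a_j^2\le a_{j-1}(a_{j+1}+2a_j)$, that is, $a_{j+1}/a_j\ge a_j/a_{j-1}-2$. Suppose $a_1>(2k+2(k+1)K)a_0$. Then each of the next $k$ ratios is at least $2(k+1)K$, so
\[
a_1\,(2(k+1)K)^k\le a_{k+1}\le\sqrt{2d}\,(k+1)!\,K^{k+1}.
\]
Hence $a_1\le2^{-k}K\sqrt{2d}$.
\end{proof}

\subsection{Regularity in Time}

A random path $(\phi_t)_{t\in[0,\theta]}$ is \emph{$\varepsilon$-polynomial} if $\|\phi_t-\sum_jl_j(t)\phi_{t_j}\|\le\varepsilon$ for all $t$. It is \emph{nearly polynomial} if this error is negligible. A path within $\varepsilon$ of some polynomial of degree less than $k$ is $(k+1)\varepsilon$-polynomial.

\begin{lem}\label{lem:time}
Take all norms under an admissible law $\mu$ on $\R^{2d}$. Let $K\ge1$, and let the vector field $b$ and the map $\psi$ be $K$-regular, with at most $2d$ components. Suppose $\|b-b_0\|\le\delta$ for a field $b_0$ such that
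\begin{equation}\label{eq:form}
|\E_\mu[\chi\,\langle b_0,\nabla\varphi\rangle]|\le K\|\nabla\chi\|\,\|\nabla\varphi\|
\end{equation}
for all regular scalar functions $\chi,\varphi$. Let $\phi_t$ be $\psi$ composed with the time-$t$ flow of $b$. If $\theta\le c/(k^2K^3)$, then $\phi_t$ is $Ck\big(\delta+2^{-k}(\sqrt d+\sup_t\|\phi_t\|)\big)$-polynomial on $[0,\theta]$.
\end{lem}

\begin{proof}
By \eqref{eq:major}, each $\phi_t$ is $2K$-regular. Since the flow is autonomous, $\partial_t\phi_t=(\nabla\phi_t)b$. Let $E_j$ be the supremum of $\|\int\phi_t\dd a(t)\|$ over signed measures $a$ on $[0,\theta]$ that have total variation at most $1$ and annihilate polynomials of degree less than $j$.

Take such a measure $a$, with $j\ge1$. The measure $a'=a((t,\theta])\dd t/\theta$ is of the same kind for $j-1$. The maps $e=\int\phi_t\dd a$ and $e'=\int\phi_t\dd a'$ are $2K$-regular, and $e=\theta(\nabla e')b$. With $\iota=2^{-k}\sqrt d$,
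\[
\|e\|^2\le\theta\big(K\|\nabla e\|\|\nabla e'\|+2K\delta\|e\|\big)\le\tfrac12(\|e\|+\iota)(E_{j-1}+\iota+\delta).
\]
Here the first step applies \eqref{eq:form} to each coordinate, and the second uses Lemma \ref{lem:rev} and the bound on $\theta$. Hence $E_j\le\iota+\frac12(E_{j-1}+\iota+\delta)$, and $E_k\le2^{-k}E_0+3\iota+\delta$. The interpolation error at $t$ is the integral against a measure of total variation at most $k+1$ that annihilates polynomials of degree less than $k$.
\end{proof}

Let $\Omega(a,b)=(b,-a)$ on $\R^{2d}$. For a smooth positive density $\mu$ with $\nabla\log\mu\in L^2(\mu)$, the field $b_0=-\Omega\nabla\log\mu$ satisfies \eqref{eq:form}, because integration by parts gives
\begin{equation}\label{eq:skew}
\E_\mu[\chi\,\langle b_0,\nabla\varphi\rangle]=\E_\mu\langle\Omega\nabla\chi,\nabla\varphi\rangle.
\end{equation}

\subsection{The Probability Flow}

Take $X$ as in \eqref{eq:gs}, and let $\nu_\sigma$ be the law of $u=\sigma X+\sqrt{1-\sigma^2}\,G$. Put $F=\nabla f(y+\sqrt sX)/\sqrt s$. Completing the square gives
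\begin{equation}\label{eq:nu}
\nu_\sigma(u)\propto\exp\big(-|u|^2/2-f_{s(1-\sigma^2)}(y+\sqrt s\,\sigma u)\big),\qquad\E[F\mid u]=\g_\sigma(\sigma u),
\end{equation}
and $\E[X\mid u]=\sigma u-s(1-\sigma^2)\g_\sigma(\sigma u)$. Therefore $\E[\partial_\sigma u\mid u]=-s\g_\sigma(\sigma u)$. By the continuity equation, the diffeomorphism $T_\sigma$ defined by
\begin{equation}\label{eq:pf}
T_\sigma(G)=G-s\int_0^\sigma\Gamma_{\sigma'}\dd\sigma',\qquad\Gamma_\sigma=\g_\sigma(\sigma T_\sigma(G)),
\end{equation}
maps $\N$ to $\nu_\sigma$. Note that $\Gamma_0=g_s(y)/\sqrt s$ is deterministic. From now on, $r=1/(20k)$.

\begin{lem}\label{lem:pf}
The path $\Gamma_\sigma$ is nearly polynomial on $[0,r]$.
\end{lem}

\begin{proof}
Use the time $t=\sigma/\sqrt{1-\sigma^2}$ and the variable $U_t=G+tX=u/\sqrt{1-\sigma^2}$. In these coordinates the flow has velocity $\E[X\mid U_t]$. Let $\mathcal P\subset L^2(\N)$ be the space of polynomials of degree less than $k$. For $p\in\mathcal P$, define
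\[
\J_tp=\sum_j\frac{t^j}{j!}\langle\nabla^jp(G),A_j(X)\rangle=\big(\mathcal M(t\nabla)^{-1}p\big)(U_t),\qquad\mathcal M(\xi)=\E e^{\langle\xi,X\rangle}.
\]
The range of $\J_t$ consists of all polynomials in $U_t$ of degree less than $k$. The map $\J_0$ is an isometry. Since $\|\nabla^jp\|\le k^{j/2}\|p\|$ under $\N$, Lemma \ref{lem:appell} shows that the coefficient of $t^j$ in $\J_t$ has norm at most $k^{j/2}$.

Extend $\J_t$ and its adjoint $\J_t^*$ as polynomials to the complex disc $|t|\le1/(8\sqrt k)$. There, $\|\J_t-\J_0\|\le1/7$ and $\|\dot\J_t\|\le2\sqrt k$. So $\mathcal B_t=\dot\J_t^*\J_t(\J_t^*\J_t)^{-1}$ is analytic and has norm at most $4\sqrt k$. All these operators act coordinatewise on vector-valued functions.

Fix $\sigma\le r$, with corresponding time $t_*$. For $t\le t_*$, let $\phi_t$ carry a point along the flow from time $t$ to time $t_*$, and then evaluate $\g_\sigma(\sigma u)$. By \eqref{eq:major} and \eqref{eq:gate}, $M_{\phi_t}(1/(6r))\le1$. Write $\Psi_t=\phi_t(U_t)$, and let $\Psi_t^\perp$ be its component orthogonal to the range of $\J_t$. Choose a polynomial $p$ of degree less than $k$ with $\E\nabla^j(\phi_t-p)(U_t)=0$ for all $j<k$. The Poincar\'e constant of $U_t$ is at most $2$, so applying the inequality $k$ times gives
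\[
\|\Psi_t^\perp\|\le2^{k/2}\,k!\,(6r)^k\sqrt d\le2^{-k}\sqrt d.
\]
The transport equation for $\phi_t$ says that $\E[\dot\Psi_t\mid U_t]=0$. Hence $\J_t^*\dot\Psi_t=0$, and $m_t=\J_t^*\Psi_t$ solves
\[
\dot m_t=\mathcal B_tm_t+\dot\J_t^*\Psi_t^\perp,\qquad m_{t_*}=\J_{t_*}^*F,
\]
where the terminal value comes from \eqref{eq:nu}. Also $\Psi_0=\Gamma_\sigma$.

Dropping the forcing term changes $m_0$ by at most $C2^{-k}\sqrt d$. Without it, $m_0$ is an analytic function of $t_*$ on the disc, bounded by $C\|F\|\le C\Sigma$. It is therefore analytic in $\sigma$ for $|\sigma|\le2r$. Its Taylor polynomial of degree less than $k$ approximates $\Gamma_\sigma$ on $[0,r]$ within $C2^{-k}\Sigma$.
\end{proof}

\section{Simulation of Smoothed Gradients}\label{app:chan}

\subsection{Circuits}

A \emph{circuit} at $(y,s)$ takes an input $\xi=(\xi_1,\xi_2)\in\R^{2d}$. It computes points $u_i$ and one or more outputs $\C$ of the form
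\[
u_i=\ell_i(\xi)+\sum_{j<i}a_{ij}\g_{\sigma_j}(u_j),\qquad\C(\xi)=\sum_ic_i\g_{\sigma_i}(u_i).
\]
Here $\ell_i(\xi)=a_i\xi_1+a_i'\xi_2$ with $a_i^2+a_i'^2\le4$. All coefficients are known scalars that do not depend on $f$ or $y$.

The \emph{size} of the circuit is its number of gates and outputs. Its \emph{feedback} is $\lambda=\max_i\sum_j|a_{ij}|$, which we require to be at most $1/4$. Its \emph{weight} $W$ is the largest value of $\sum_i|c_i|$ over the outputs. Induction on $i$ with \eqref{eq:gate} shows that $M_{u_i}(x)\le4x$ for $x\le1/12$, that $\nabla u_i$ is $16$-Lipschitz, and that $|u_i|\le C(|\xi|+\lambda\Sigma)$. In particular,
\begin{equation}\label{eq:circ}
\C/W\text{ is $C$-regular, and its Jacobian is $C$-Lipschitz in Hilbert--Schmidt norm.}
\end{equation}

\begin{lem}\label{lem:col}
Let $\xi$ be random, and suppose
\[
z_t=\ell_t(\xi)+\int_0^\theta\mathsf k(t,t')\,\phi_{t'}\dd t',\qquad\phi_t=\C_t(z_t).
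\]
Assume that $\mathsf k$ is a scalar kernel with $|\mathsf k|\le a$, that the circuits $\C_t$ have size at most $P$ and weight at most $W$, and that $k\theta aW\le c$. Assume that $\phi_t$ is $\varepsilon$-polynomial. Starting from $p=0$, put $\hat z_t=\ell_t(\xi)+\int\mathsf k(t,t')p(t')\dd t'$ and replace $p$ by $\sum_jl_j\C_{t_j}(\hat z_{t_j})$, for $k$ rounds. Then
\[
\|p(t)-\phi_t\|+\|\hat z_t-z_t\|/(\theta a)\le Ck\big(\varepsilon+2^{-k}\sup_t\|\phi_t\|\big).
\]
Moreover, $\hat z_t-\ell_t(\xi)$ is computed by a circuit of size at most $P$ and weight at most $k\theta aW$. Its feedback exceeds that of the $\C_t$ by at most $Ck\theta aW$.
\end{lem}

In every application, the composed linear forms satisfy the coefficient bound above.

\begin{proof}
Let $e=\max_j\|p(t_j)-\phi_{t_j}\|$. Then $\|p(t)-\phi_t\|\le ke+\varepsilon$ and $\|\hat z_t-z_t\|\le\theta a(ke+\varepsilon)$. By \eqref{eq:circ}, one round replaces $e$ by at most $CW\theta a(ke+\varepsilon)\le e/2+\varepsilon$. The circuit parameters follow from $\sum_j|l_j|\le k$.
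\end{proof}

We will often \emph{clone} a noisy vector. If $X\sim N(x,\sigma^2I)$ and $\bar G$ is the average of $G_1,\dots,G_S$, then the vectors $X+\sigma\sqrt S(G_j-\bar G)$ are independent with law $N(x,S\sigma^2I)$. This does not require knowing $x$.

\begin{lem}\label{lem:sim}
Suppose that $(\tau,A,\varepsilon)$-channels are available at all scales in $[s/2,s]$. Fix $y$, $\xi$, and a circuit of size $S$ with $\sqrt S\lambda A\le\tau/2$. Suppose that the offsets $y/\sqrt s+\ell_i(\xi)$ are given, with independent centered isotropic Gaussian errors of known standard deviation at most $\tau/2$. Then, with at most $S$ channel calls, we can compute for each output $\C$ a vector
\[
\C(\xi)+\sqrt SWA\,G_\C+\mathsf e_\C,\qquad\|\mathsf e_\C\|\le CW\varepsilon(\Sigma+|\xi|),
\]
where the $G_\C$ are independent standard Gaussians on an enlarged probability space. For fixed internal randomness, moving each offset by at most $\delta$ moves each output by at most $4W\delta$.
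\end{lem}

\begin{proof}
Work in units of $\sqrt s$, and process the gates in order. Form the input of gate $i$ from its offset and one unused clone of each earlier gate value. Its nominal noise is at most $\tau/\sqrt2$, so we can add fresh noise to reach the level that the channel expects. Call the channel, raise its output noise to $A$, and make $S$ clones. Form each output from unused clones, and add noise up to the stated level.

Compare this with an ideal run that uses the same randomness, but replaces each channel output by an optimally coupled exact Gaussian. By induction, the unused clones in the ideal run are independent Gaussians with the correct means. Indeed, gate $i$ then receives an input of exactly the right law, and its coupling involves only the clones it consumes and fresh randomness.

Let $e_i$ be the $L^2$ distance between the two runs at the output of gate $i$. Channels are $2$-Lipschitz, so $e_i\le\varepsilon(\Sigma+|u_i|)+2\lambda\max_{j<i}e_j$. As $\lambda\le1/4$, the error bound follows. The same recursion, with $2\delta$ as its first term, gives the last claim.
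\end{proof}

\subsection{The Centering Flow}

The next lemma expresses a noisy value of $g_s$ through one gate at a slightly smaller scale, plus corrections of small weight.

\begin{lem}\label{lem:cent}
There is an absolute constant $C_2$ with the following property. Let $s,t\le\theta\le k^{-C_2}$, with $t>0$. There are scalars $\beta_j$ with $\sum_j|\beta_j|\le Pt/\theta$, and a circuit with outputs $\C_0,\dots,\C_k$, size at most $P$, and feedback and weight at most $P\theta$, such that for $(G,w)\sim\N$,
\begin{equation}\label{eq:cent}
w/t+\g_r\big(rG+\C_0(G,w)\big)+\sum_{j=1}^k\beta_j\,\g_r\big(rG+\C_j(G,w)\big)
\end{equation}
is within negligible $W_2$ distance of $N(\Gamma_0,t^{-2}I)$.
\end{lem}

\begin{proof}
\emph{Step 1: Gaussian-preserving fields.} For $\sigma\le r$, write $T_\sigma^{-1}=\mathrm{id}+s\,\mathsf S_\sigma$. The map $\mathsf S_\sigma$ is an integral of gates along the backward flow, so it is $1$-regular by \eqref{eq:major} and \eqref{eq:gate}. Consider the Hamiltonian dynamics of $\nu_\sigma\otimes\N$,
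\begin{equation}\label{eq:ham}
\dot u=w,\qquad\dot w=-u-s\sigma\g_\sigma(\sigma u).
\end{equation}
Rewrite it in the coordinate $G=T_\sigma^{-1}(u)$, subtract the rotation field $(w,-G)$, and divide by $s$. By \eqref{eq:pf}, the result is
\[
\mathsf b_\sigma(G,w)=(\mathsf K_\sigma w,\,-\mathsf c_\sigma),\qquad\mathsf K_\sigma=\nabla\mathsf S_\sigma(T_\sigma(G)),\qquad\mathsf c_\sigma=\sigma\Gamma_\sigma-\int_0^\sigma\Gamma_{\sigma'}\dd\sigma'.
\]
Subtract the identities \eqref{eq:skew} for $\nu_\sigma\otimes\N$ and for $\N$. Since $\nabla_u=(I+s\mathsf K_\sigma)^\top\nabla_G$, this gives
\[
\E_\N[\chi\langle\mathsf b_\sigma,\nabla\varphi\rangle]=\E_\N\big[\langle\mathsf K_\sigma\nabla_w\chi,\nabla_G\varphi\rangle-\langle\nabla_G\chi,\mathsf K_\sigma\nabla_w\varphi\rangle\big].
\]
As $\|\mathsf K_\sigma\|_{\rm op}\le1$, the field $\mathsf b_\sigma$ satisfies \eqref{eq:form} with constant $1$. Taking $\chi=1$ shows that it is divergence-free with respect to $\N$.

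If $\Gamma_\sigma$ were a polynomial of degree less than $k$, we would have $\mathsf c_\sigma'=\sigma\Gamma'_\sigma$, and so
\[
\Gamma_r-\Gamma_0=\int_0^r\frac{\mathsf c'_\sigma-\mathsf c'_0}{\sigma}\dd\sigma.
\]
On polynomials $\mathsf c$ of degree at most $k$, the right side can be written as $\sum_{j=0}^k\varpi_j\mathsf c_{\sigma_j}$, with $k+1$ Chebyshev nodes $\sigma_j\in[0,r]$. Markov's inequality gives $\sum_j|\varpi_j|\le P$. Define $b_0=-\sum_j\varpi_j\mathsf b_{\sigma_j}$. By Lemma \ref{lem:pf}, its second component is $\Gamma_r-\Gamma_0$ up to a negligible error. The field $b_0$ satisfies \eqref{eq:form} with constant $P$. It is smooth and has linear growth, so its flow preserves $\N$.

\emph{Step 2: a circuit for $b_0$.} Apply Lemmas \ref{lem:pf} and \ref{lem:col} to \eqref{eq:pf}, once forward and once backward from $T_\sigma(G)$. We obtain approximations $\hat T_\sigma$ and $\hat{\mathsf S}_\sigma$ whose errors are negligible under $\N$ and $\nu_\sigma$, respectively. Both $(\hat T_\sigma-\mathrm{id})/s$ and $\hat{\mathsf S}_\sigma$ are circuits of weight at most $P$ and feedback at most $Ps$.

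Let $u_{t'}$ solve \eqref{eq:ham} from $(T_\sigma(G),w)$, so that $u_{t'}\sim\nu_\sigma$. By Lemma \ref{lem:time} with $\delta=0$, both $\g_\sigma(\sigma u_{t'})$ and $\phi_{t'}=\mathsf S_\sigma(u_{t'})$ are nearly polynomial on $[0,k^{-3}]$. Apply Lemma \ref{lem:col} to
\[
u_{t'}=u_0\cos t'+w\sin t'-s\sigma\int_0^{t'}\sin(t'-t'')\,\g_\sigma(\sigma u_{t''})\dd t'',
\]
and substitute $\hat T_\sigma(G)$ for $u_0$. This gives $\hat u_{t'}$ with negligible error.

We recover $\mathsf K_\sigma w=\dot\phi_0$ by differentiating the interpolant of $\phi$. Writing $\nu_\sigma=e^{-V}$, we have
\[
\ddot\phi=\nabla^2\mathsf S_\sigma[w\otimes w-I]+\big(\Delta\mathsf S_\sigma-(\nabla\mathsf S_\sigma)\nabla V\big).
\]
So $\|\ddot\phi\|\le C\sqrt d$, by stationarity and \eqref{eq:div}. The interpolation error $\chi$ therefore satisfies $\sup\|\chi\|\le C2^{-ck}\Sigma$ and $\sup\|\ddot\chi\|\le P\Sigma$. A difference quotient with step $k^{-3}2^{-ck/2}$ shows that $\dot\chi_0$ is negligible. Hence $\sum_jl_j'(0)\hat{\mathsf S}_\sigma(\hat u_{t_j})$ approximates $\mathsf K_\sigma w$ with negligible error.

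Use these circuits for the first component of $b_0$. For the second, use $\hat\Gamma(G)-\Gamma_0$, where $\hat\Gamma(G)=\g_r(r\hat T_r(G))$ and $\Gamma_0=\g_0(0)$. We obtain a circuit $b$ with size and weight at most $P$ and feedback at most $Ps$, such that $b-b_0$ is negligible under $\N$.

\emph{Step 3: integration.} Let $(G_{t'},w_{t'})$ be the flow of $b$ from $(G,w)$. Compare it with the stationary flow of $b_0$. Since $b$ is $P$-Lipschitz, Gronwall's inequality shows that $w_t/t$ is within negligible distance of $N(0,t^{-2}I)$. Moreover,
\[
\Gamma_0+w_t/t=w/t+\frac1t\int_0^t\hat\Gamma(G_{t'})\dd t'.
\]
By \eqref{eq:circ} and Lemma \ref{lem:time}, the path $b(G_{t'},w_{t'})$ is nearly polynomial on $[0,\theta]$. So, up to a negligible error, the last average equals
\[
\hat\Gamma(G)+\sum_j\beta_j\hat\Gamma(G_{t_j}),\qquad\beta_j=\frac1t\int_0^t(l_j(t')-l_j(0))\dd t',
\]
with nodes on $[0,\theta]$. Markov's inequality gives $\sum_j|\beta_j|\le Pt/\theta$. Finally, Lemma \ref{lem:col} approximates $G_{t_j}-G$, with negligible error, by a circuit of feedback and weight at most $P\theta$. Substituting it into $\hat\Gamma$ gives \eqref{eq:cent}.
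\end{proof}

\subsection{Proof of Lemma \ref{lem:chan}}

Let $\Lambda=k^{C}$, with $C$ so large that $\Lambda$ dominates all the quantities $P$ below. These do not depend on $\Lambda$. Put
\[
I=\lceil(k/\log k)^{1/3}\rceil,\qquad\tau_i=\Lambda^{-i},\qquad A_i=\Lambda^{4i^2}.
\]
For $i=0,\dots,I$, we build $(\tau_i,A_i,\varepsilon_i)$-channels at all scales $s\le1/A_I$. We call $i$ the level.

The \emph{trivial channel} maps $\tilde y$ to $\nabla f(\tilde y)+A\sqrt s\,G$. It is $1$-Lipschitz, and by \eqref{eq:size} its error is $\varepsilon\le4\sqrt s$ whenever $\tau\le1$. This settles level $0$.

Now fix $i\ge1$ and put $\theta=\Lambda^2/A_i$. Then
\begin{equation}\label{eq:room}
s\le\theta\le\Lambda^{-2},\qquad\theta A_{i-1}\le\tau_i/\Lambda.
\end{equation}
For every $A\ge A_i$, we define a channel $\mathcal K_{s,A}$ with input level $\tau_i$ and output level $A$. Write $x=A\theta/\Lambda\ge\Lambda$. If $s\le2^{-k}$ or $x\ge4^k$, use the trivial channel. Otherwise, set
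\[
s'=(1-r^2)s,\qquad A'=xA,\qquad t=2/(rA),
\]
and evaluate \eqref{eq:cent} as follows. Here $\beta=\sum_j|\beta_j|\le P/(\Lambda x)$. We work in units of $\sqrt s$, so that the input is $\tilde y\sim N(\bar y,\tau_i^2I)$ with $\bar y=y/\sqrt s$.

\begin{enumerate}
\item With $a=\sqrt{r^2-\tau_i^2}$, form $Y=\tilde y+aG'$ and $y'=\tilde y-(\tau_i^2/a)G'$. These are independent. We have $Y=\bar y+rG$ for an unobserved $G\sim\N$, and $y'$ is a copy of $\bar y$ with noise at most $2\tau_i$. Draw $w\sim\N$.

\item Condition on $(G,w)$. Each offset $\bar y+\ell(G,w)$ of the circuit is a known linear combination of $\bar y$, $Y$ and $w$, with coefficients at most $P$. Substitute a separate clone of $y'$ for $\bar y$ in each offset. The resulting noise is at most $P\tau_i\le\tau_{i-1}/2$. By \eqref{eq:room}, Lemma \ref{lem:sim} applies with the channels of level $i-1$. It returns each $\C_j$ with independent noise at most $P\theta A_{i-1}\le\tau_i/2$, and with error at most $P\theta\varepsilon_{i-1}\Sigma$ after averaging over $(G,w)$.

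\item Add $Y$ to each result, and raise its noise to $\tau_i\sqrt{s'/s}$. Apply $\mathcal K_{s',A}$ for $j=0$, and $\mathcal K_{s',A'}$ for $j\ge1$. Combine the answers as in \eqref{eq:cent}.

\item The channel noise in the ideal version of step 3 is independent of $(G,w)$. The total variance is therefore at most $t^{-2}+(1-r^2)A^2+\beta^2A'^2\le A^2$, because $\beta A'\le PA/\Lambda\le rA/2$. Add fresh noise to make it $A^2$.
\end{enumerate}

Passing from $A$ to $A'$ squares $x$, so it can happen at most $C\log k$ times in a row. Passing from $s$ to $s'$ can happen at most $Ck^3$ times. In particular, the recursion terminates.

\emph{Lipschitz constant.} Translating $\tilde y$ translates $Y$, $y'$ and all offsets by the same vector. By induction, the Lipschitz constants satisfy $L_{s,A}\le(1+P\theta)(L_{s',A}+2\beta)$. Starting from $1$, they stay below $2$ over $Ck^3$ scales.

\emph{Error.} The centers $y_j=y+\sqrt s(rG+\C_j)$ of step 3 satisfy $\|[y_j]\|\le(1+P/\Lambda)[y]$. Coupling with the ideal run as in Lemma \ref{lem:sim}, and using Lemma \ref{lem:cent}, we get
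\[
\varepsilon_{s,A}\le(1+P/\Lambda)(\varepsilon_{s',A}+\beta\varepsilon_{s',A'})+P(\theta\varepsilon_{i-1}+2^{-ck}).
\]
Sum this over the scales. With $\varepsilon_A=\sup_s\varepsilon_{s,A}$, the result is $\varepsilon_A\le\varepsilon_{A'}/x+P(\theta\varepsilon_{i-1}+2^{-ck})$. Every $x$ is at least $2$, and the last nontrivial one is at least $2^k$. Hence
\[
\varepsilon_i\le\Lambda\theta\varepsilon_{i-1}+P2^{-ck}\le\Lambda^{-i^2}\varepsilon_{i-1}+P2^{-ck}.
\]
It follows that $\varepsilon_I\le4\Lambda^{-I^3/3}+P2^{-ck}\le C2^{-ck}$.

\emph{Cost.} Along its chain of scales, $\mathcal K_{s,A}$ makes one direct query, at most $P$ calls with output level $A'$, and at most $P$ calls of level $i-1$. So each level multiplies the cost by at most $P^{C\log k}$, and level $I$ costs at most $\exp(CI\log^2k)$.

This cost, $A_I$ and $1/\tau_I$ are all at most $B$. Adding noise to the input and the output gives exactly the stated parameters.\qed

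\section{Discretization Error of Algorithm \ref{alg}}\label{app:disc}

\begin{proof}[Proof of Lemma \ref{lem:res}]
The force $\nabla U$ is $\eta$ times the gate $\g_0$ at $(0,\eta)$. So $R_t$ is a circuit of weight at most $P\eta$. By \eqref{eq:circ}, both $R_t$ and $\nabla R_t$ are $P\eta$-Lipschitz.

Let $D=\KL(Z\|\Pi)<\infty$. We first replace $Z$ by a nearby vector with a smooth law. Put $Y=Z+G$, and draw $Z'$ from the posterior $\Pi(z\mid Y)\propto\Pi(z)e^{-|z-Y|^2/2}$. Its law $\mu$ is admissible. The chain rule gives
\[
\KL(Y\|\Pi*\N)+\E\,\KL\big(\mathrm{Law}(Z\mid Y)\,\|\,\Pi(\cdot\mid Y)\big)=D.
\]
Hence $\KL(\mu\|\Pi)\le D$, and $W_2^2(Z,Z')\le2D$ by (F1).

Next, $(\mu/\Pi)(z)=\E\varphi(z+G)$, where $\varphi$ is the density of $Y$ relative to $\Pi*\N$. So $\nabla\log(\mu/\Pi)(z)=\E[Y-z\mid Z'=z]$. By (F1) and the chain rule for $(Y,Z')$,
\[
\E_\mu|\nabla\log(\mu/\Pi)|^2\le2\,\E\,\KL\big(\mathrm{Law}(Y\mid Z')\,\|\,N(Z',I)\big)\le2D.
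\]
Thus Lemma \ref{lem:time} applies with $b=-\Omega\nabla\log\Pi$, $b_0=-\Omega\nabla\log\mu$, $\psi(q,v)=\g_0(q)$, $K=C$ and $\delta=\sqrt{2D}$. The flow preserves relative entropy, so (F1) gives $\|\g_0(Q_t(Z'))\|\le C\sqrt{d+D}/\gamma$. The path $\g_0(Q_t(Z'))$ is therefore $P(\sqrt D+2^{-k}\sqrt d/\gamma)$-polynomial on $[0,h]$.

Lemma \ref{lem:col} now gives the claimed bound for $\|R_t(Z')\|$. Lemma \ref{lem:rev}, applied to $R_t/\eta$, gives it for $\|\nabla R_t(Z')\|$. The Lipschitz bounds transfer both estimates from $Z'$ to $Z$.
\end{proof}

We now separate the bias of \eqref{eq:step} from its fluctuation. Let $e_1$ and $e_2$ be $-(h-\alpha)R_\alpha$ and $-\alpha'R_{\alpha'}$, each centered over its midpoint with $z$ fixed. Then
\begin{equation}\label{eq:dec}
(q^+,v^+)=\Phi_h(z)+e+\mathsf b,\qquad e=(he_1,\ e_1+e_2),\qquad|\mathsf b|\le C\eta\int_0^h|R_t|\dd t.
\end{equation}
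Indeed, the mean of $(q^+,v^+)$ is the integral formula for $\Phi_h(z)$ with $\nabla U(\hat Q_t)$ in place of $\nabla U(Q_t)$. Also $\partial_t^2\hat Q_t=-\nabla U(\hat Q_t)+R_t$, which gives $|\hat Q_t-Q_t|\le C\int_0^h|R_{t'}|\dd t'$.

From now on we use the parameters \eqref{eq:par}, and put $\iota=\epsilon^2d/100$. Then
\begin{equation}\label{eq:rel}
\gamma=\kappa^{-2/3}B^{-2},\qquad\eta^2=\gamma B^{-6},\qquad k^{C_1}P\le B,\qquad P2^{-ck}\le\epsilon\gamma^6.
\end{equation}
For $C_0$ large, the last two relations hold for each of the finitely many $P$ and $c$ that occur. This is because $\log k\ll\log B\ll k$.

Let $Y_n$ denote the observation that the algorithm actually computes. Put
\[
D_0=\KL(y_0\,\|\,\rho*N(0,h^2I)),\qquad D_n=\KL(Y_n\,\|\,\Pi*N(0,\gamma I))\quad(n\ge1).
\]
Let $Z_0'$ be the exact draw in step 1, and let $Z_n'$ be the exact draw in step 2(c) given $Y_n$. By data processing, $\KL(Z'_n\|\Pi)\le D_n$. Define the states without bias by
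\[
Z_n=(q_n,v_n)=\Phi_h(Z_{n-1}')+e,\qquad\bar Z_n=(q_n,\sqrt{1-\gamma}\,v_n+\sqrt\gamma\,G).
\]

\begin{lem}\label{lem:impl}
With at most $PB$ queries, we can compute $Y_n$ from $Y_{n-1}$ (from $y_0$ if $n=1$) so that
\[
Y_n=\bar Z_n+\mathsf b_n+\sqrt{\gamma/2}\,(G'+G''),\qquad\|\mathsf b_n\|\le P\eta^2\sqrt{D_{n-1}+\iota}.
\]
Here $G'$ is independent of $\bar Z_n$, and $G''$ is independent of $(\bar Z_n,\mathsf b_n,G')$.
\end{lem}

\begin{proof}
Let $\zeta=h$ if $n=1$, and $\zeta=\sqrt\gamma$ otherwise. Work at the center $\sqrt\eta\,y_{n-1}$ and the scale $s=\eta(1+\zeta^2)$, and put $\sigma=\zeta/\sqrt{1+\zeta^2}\le r$. By \eqref{eq:nu}, $y_{n-1}+\zeta T_\sigma(G_0)$ is an exact draw from $\rho^\zeta(\cdot\mid y_{n-1})$. Also $\nabla U(q)=\sqrt{\eta s}\,\g_\sigma(\sqrt{\eta/s}\,(q-y_{n-1}))$.

Draw $G_0$, the velocity $v$, and the midpoints. Replace $T_\sigma$ by its circuit approximation $\hat T_\sigma$. Since \eqref{eq:step} is $C$-Lipschitz, this causes a negligible error. Now $(q^+,v^+)$ is a known vector plus a circuit with input $(G_0,v)$, size at most $P$, and feedback and weight at most $P\eta$.

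The offsets are known exactly, and $P\eta B\le1/(2B)$ by \eqref{eq:rel}. So Lemmas \ref{lem:chan} and \ref{lem:sim} evaluate the circuit with Gaussian noise at most $P\eta B\le\sqrt{\gamma/2}$. Apply the partial refreshment of the velocity, raise this noise to $\sqrt{\gamma/2}$, and then add $\sqrt{\gamma/2}\,G''$.

By (F1), $\|\Sigma\|+\|v\|\le C\sqrt{d+D_{n-1}}/\gamma$. So, by \eqref{eq:rel}, the simulation errors total at most $\eta^2\sqrt{D_{n-1}+\iota}$. The bias $\mathsf b$ is bounded by \eqref{eq:dec} and Lemma \ref{lem:res}.
\end{proof}

\section{Bounds on the Relative Entropy}\label{app:ent}

\subsection{Proof of Lemma \ref{lem:flow}}

Since $Q_{-h}(q,v)=Q_h(q,-v)$, it suffices to treat $+h$.

For (a), let $u_t$ and $a_t$ be the differences of the positions and of the gradients along the two trajectories. Convexity and $\nabla^2U\preceq I$ give $\langle u_t,a_t\rangle\ge|a_t|^2$. Hence
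\[
\tfrac12\partial_t^2|u_t|^2=|\dot u_t|^2-\langle u_t,a_t\rangle\le2|\delta|^2+2t\int_0^t|a_{t'}|^2\dd t'-|a_t|^2.
\]
Integrate against $h-t$. The coefficient of $|a_{t'}|^2$ is at most $h(h-t')^2-(h-t')\le0$, which proves (a).

For (b), we use a one-shot coupling as in \cite{BE}. Write $Q_h(q,v)=q+hv+\psi(q,v)$. By the integral equation, \eqref{eq:gate} and Gronwall's inequality, both $\psi$ and $\nabla\psi$ are $C\eta h^2$-Lipschitz, the latter in Hilbert--Schmidt norm. For fixed $q',q''$, define $w(v)$ as the fixed point of the contraction
\[
hw=q'-q''+\psi(q',v)-\psi(q'',v+w).
\]
Then $Q_h(q',v)=Q_h(q'',v+w(v))$ and $|w|\le2|q'-q''|/h$. Differentiating gives $\|\nabla w\|_{\rm op}\le1/2$ and $|\nabla w|\le|q'-q''|/h$. A change of variables and Gaussian integration by parts yield
\[
\KL(G+w(G)\,\|\,\N)=\E\big[\langle G,w\rangle+|w|^2/2-\log\det(I+\nabla w)\big]\le3|q'-q''|^2/h^2.
\]
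By data processing, this also bounds $\KL(Q_h(q',G)\,\|\,Q_h(q'',G))$.

For random $q',q''$, compare the pair $(q'',Q_h(q',G))$ with $(q^*,Q_h(q^*,G))$, where $q^*\sim\rho$. The chain rule and convexity bound their relative entropy by the right side of (b). Finally, $Q_h(q^*,G)\sim\rho$.\qed

\subsection{Entropy Dissipation}

Let $D=D_0+\iota$. Write $\Pi(\cdot\mid Y_n)$ for the posterior in step 2(c), and define
\[
K_n=\E\,\KL(\mathrm{Law}(v_n\mid q_n)\,\|\,\N),\qquad\Delta_n=\E\,\KL(\mathrm{Law}(\bar Z_n\mid Y_n)\,\|\,\Pi(\cdot\mid Y_n)).
\]
The posterior is $(1/\gamma)$-strongly log-concave, so (F1) gives
\begin{equation}\label{eq:move}
W_2^2(\bar Z_n,Z_n')\le2\gamma\Delta_n.
\end{equation}

\begin{lem}\label{lem:budget}
For $1\le n\le N$, both $D_n+\iota$ and $\KL(Z_n\|\Pi)$ are at most $2D$. Moreover, $\sum_{n=1}^N(\gamma K_n+\Delta_n)\le2D$.
\end{lem}

\begin{proof}
Let $\mathcal H(q,v)=U(q)+|v|^2/2$ and $\tilde e=e\circ\Phi_{-h}$. For fixed midpoints, $\tilde e$ has Lipschitz constant at most $P\eta\le1/2$. So applying $\mathrm{id}+\tilde e$ to $z=\Phi_h(Z_{n-1}')$ changes the relative entropy by
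\[
\E[\mathcal H(z+\tilde e)-\mathcal H(z)-\log\det(I+\nabla\tilde e)]\le\E\big[\langle\nabla\mathcal H,\tilde e\rangle-\operatorname{div}\tilde e+|\tilde e|^2+|\nabla\tilde e|^2\big].
\]
The two linear terms vanish after averaging over the midpoints. By convexity and Lemma \ref{lem:res},
\[
\KL(Z_n\|\Pi)\le D_{n-1}+P\eta^2(D_{n-1}+\iota).
\]
Applying (F2) conditionally on $q_n$ gives $\KL(\bar Z_n\|\Pi)\le\KL(Z_n\|\Pi)-\gamma K_n$.

Now compare $(\bar Z_n,Y_n)$ with $(Z^*,Z^*+\sqrt\gamma\,G)$, where $Z^*\sim\Pi$, and apply the chain rule in both orders. Lemma \ref{lem:impl} and (F3), used conditionally on $\bar Z_n$, give
\[
D_n+\Delta_n\le\KL(\bar Z_n\|\Pi)+\|\mathsf b_n\|^2/\gamma.
\]
Since $\eta^2\le\gamma$, these bounds combine to
\[
D_n+\gamma K_n+\Delta_n\le D_{n-1}+P\eta^2(D_{n-1}+\iota).
\]
By \eqref{eq:rel}, $NP\eta^2\le1/4$. Iterating and summing proves the lemma.
\end{proof}

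\subsection{The Three-Point Inequality}

Lemma \ref{lem:budget} controls the entropy of the velocity. To reach the position, we use the envelopes
\[
\EE_j(n)=\inf_{q''}\Big\{\KL(q''\|\rho)+\frac{3}{jh^2}\|q_n-q''\|^2\Big\},\qquad j\ge1,
\]
where $q''$ ranges over random vectors coupled with $q_n$. They depend only on the law of $q_n$, and they lie in $[0,2D]$.

\begin{lem}\label{lem:three}
Let $\xi_n^2=K_n+(\Delta_{n-1}+\Delta_n+\eta^2D)/\gamma$. For $2\le n\le N-1$ and $j\ge1$,
\[
\tfrac12\big(\EE_j(n+1)+\EE_j(n-1)\big)\le\EE_{j+1}(n)+P\big(\xi_n^2/j+\gamma\xi_n\sqrt{D/j}\big).
\]
\end{lem}

\begin{proof}
\emph{The neighboring positions.} By \eqref{eq:move}, we can couple a copy of $Z_n'$ within distance $\sqrt{2\gamma\Delta_n}$ of $\bar Z_n$. Run the next step from this copy, with fresh midpoints. We obtain a copy of $q_{n+1}$ of the form
\[
Q_h(\bar Z_n)+he_++b_+,\qquad\|b_+\|\le C\sqrt{\gamma\Delta_n},
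\]
where $e_+$ is the term $e_1$ of that step.

In the other direction, $Z_{n-1}'=\Phi_{-h}(Z_n-e)$ with $e=(he_1,e_1+e_2)$. The map $Q_{-h}(q,v)-(q-hv)$ is $C\eta$-Lipschitz, and $e_1$ cancels in $q-hv$. Using \eqref{eq:move} at step $n-1$, we obtain a copy of $q_{n-1}$ of the form
\[
Q_{-h}(Z_n)+he_-+b_-,\qquad e_-=e_2,\qquad\|b_-\|\le C\big(\eta\|e\|+\sqrt{\gamma\Delta_{n-1}}\big).
\]
The position $q_n$ does not depend on the second midpoint $\alpha'$. Hence $\E[e_-\mid q_n]=0$, and clearly $\E[e_+\mid q_n]=0$. By Lemmas \ref{lem:res} and \ref{lem:budget}, and since $\eta\le\sqrt\gamma$,
\begin{equation}\label{eq:errs}
\|e_\pm\|\le P\sqrt\gamma\,\xi_n,\qquad\|b_\pm\|\le P\gamma\xi_n.
\end{equation}

\emph{The comparison points.} By (F1), there is $v^\circ\sim\N$, independent of $q_n$, such that $\delta=v_n-v^\circ$ has $\|\delta\|^2\le2K_n$. Choose it conditionally independent of all other variables given $Z_n$. Let $\bar v^\circ=\sqrt{1-\gamma}\,v^\circ+\sqrt\gamma\,G$, with the same $G$ as in $\bar Z_n$.

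Let $q''$ attain $\EE_{j+1}(n)$ up to an arbitrarily small error, which we omit from the notation. Choose it conditionally independent of all other variables given $q_n$. Then each of $v^\circ$ and $\bar v^\circ$ is a standard Gaussian independent of $(q_n,q'')$. Put
\[
u=\frac{j}{j+1}(q_n-q''),\qquad q'=q_n-u,\qquad q_+'=Q_h(q',\bar v^\circ),\qquad q_-'=Q_{-h}(q',v^\circ).
\]
By Lemma \ref{lem:flow}(b),
\begin{equation}\label{eq:gain}
\KL(q'_\pm\|\rho)+\frac{3\|u\|^2}{jh^2}\le\KL(q''\|\rho)+\frac{3(1+j)\|q_n-q''\|^2}{(j+1)^2h^2}=\EE_{j+1}(n).
\end{equation}
In particular, $\|u\|^2\le jD$.

\emph{The distances.} Let $u_+=Q_h(\bar Z_n)-q_+'$ and $u_-=Q_{-h}(Z_n)-q_-'$. The initial velocity differences are $\sqrt{1-\gamma}\,\delta$ and $\delta$. So Lemma \ref{lem:flow}(a) gives
\[
|u_+|^2+|u_-|^2\le2|u|^2+C(\gamma|u||\delta|+|\delta|^2).
\]
We also have $|u_\pm-u|\le C(|\delta|+\eta|u|)$ and $\E\langle u,e_\pm\rangle=0$. Expanding the squares, and then using \eqref{eq:errs},
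\begin{align*}
\sum_\pm\|u_\pm+he_\pm+b_\pm\|^2&\le2\|u\|^2+C\sum_\pm\big(\|\delta\|^2+\|e_\pm\|^2+\|b_\pm\|^2\big)\\
&\qquad+C\|u\|\sum_\pm\big(\gamma\|\delta\|+\eta\|e_\pm\|+\|b_\pm\|\big)\\
&\le2\|u\|^2+P\big(\xi_n^2+\gamma\xi_n\sqrt{jD}\big).
\end{align*}
Use $q_\pm'$ as the competitor in $\EE_j(n\pm1)$, and apply \eqref{eq:gain}.
\end{proof}

\section{Proof of Theorems \ref{thm:main} and \ref{thm:tv}}\label{app:main}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{One epoch.} Let $J=\lceil240/(h\gamma)^2\rceil$ and $S(n)=\sum_{j\le J}\EE_j(n)\in[0,2JD]$. Taking $q''\sim\rho$ and using (F1),
\[
\EE_{J+1}(n)\le\frac3{Jh^2}\cdot\frac4{\gamma^2}\cdot2D\le\frac D{10}.
\]
Sum Lemma \ref{lem:three} over $j\le J$. Since $\log J\le P$ and $\gamma\sqrt J\le P$,
\[
\EE_1(n)\le\frac D{10}-\frac12\big(S(n+1)-2S(n)+S(n-1)\big)+P\big(\xi_n^2+\xi_n\sqrt D\big).
\]
We average this with the weights $\omega_n\le C/N$. Summation by parts gives
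\[
\sum_{n=2}^{N-1}(n-1)(N-n)\big(S(n+1)-2S(n)+S(n-1)\big)=(N-2)\big(S(1)+S(N)\big)-2\sum_{n=2}^{N-1}S(n).
\]
So the second differences contribute at most $CJD/N^2\le PDk^{-2C_1}$. By Lemma \ref{lem:budget}, $\sum_n\omega_n\xi_n^2\le CD/(\gamma N)\le CDk^{-C_1}$. None of the quantities $P$ depends on $C_1$. We can therefore choose $C_1$ so that
\[
\sum_n\omega_n\EE_1(n)\le D/5.
\]
Given $n$, the epoch returns $q_n$, plus the position part of $\mathsf b_n$, plus Gaussian noise of variance $h^2$. A part of this noise with variance at least $h^2/2$ is independent of everything else. Apply the chain rule conditionally on a competitor $q''$, and then (F3). The relative entropy of the output with respect to $\rho*N(0,h^2I)$ is at most
\[
\inf_{q''}\Big\{\KL(q''\|\rho)+\frac{2\|q_n-q''\|^2+2\|\mathsf b_n\|^2}{h^2}\Big\}\le\EE_1(n)+P\eta^4D.
\]
By convexity, one epoch thus replaces $D_0$ by at most $(D_0+\iota)/4$.

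\emph{All epochs.} The law $\rho*N(0,h^2I)$ is that of $x/\sqrt\eta+\sqrt{1+h^2}\,G$ with $x\sim\pi$. By (F1) and (F3), the initial entropy is at most $d/(2\gamma^2)$. By \eqref{eq:rel}, it is at most $\iota$ after $k$ epochs. Multiply the result by $\sqrt\eta$, and call it $y$. With $s=\eta(1+h^2)$, (F1) gives
\[
W_2(y,\pi_s)\le\sqrt{4\kappa\iota}=\epsilon\sqrt{\kappa d}/5.
\]

\emph{Denoising.} At center $y$ and scale $s$, consider the kernel
\[
y\longmapsto y+\sqrt s\,rT_r(G)+r\sqrt{s/2}\,G'.
\]
By \eqref{eq:nu}, it draws from a posterior and then adds noise. So it maps $\pi_s$ to $\pi_{s(1-r^2/2)}$. It does not increase $W_2$, because (F1) shows that the posteriors at $y$ and $y'$ are within distance $|y-y'|$.

As in Lemma \ref{lem:impl}, replace $T_r$ by $\hat T_r$ and apply Lemma \ref{lem:sim}. In units of $\sqrt s$, the simulation noise is at most $PsB\le r/\sqrt2$, so it can be counted as part of the last term. This implements the kernel within $W_2$ distance $C2^{-ck}[y]$, using at most $PB$ queries.

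Repeat until $s\le2^{-k}$, which takes at most $Ck^3$ steps. Each step replaces the current error $w$ by at most $w+C2^{-ck}(\sqrt{\kappa d}+w)$. At the end, $W_2(\pi_s,\pi)\le\sqrt{sd}$. Hence the output satisfies
\[
W_2(X,\pi)\le\big(2\epsilon/5+P2^{-ck}\big)\sqrt{\kappa d}\le\epsilon\sqrt{\kappa d}.
\]

\emph{Cost.} The total number of queries is at most $(kN+Ck^3)PB\le\kappa^{2/3}B^4$. Substituting $B=\exp(Ck^{2/3}\log^{1/3}k)$ and $k=O(\log M)$ gives the stated bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:tv}]
Run the algorithm of Theorem \ref{thm:main} with accuracy $\epsilon^2/(d\sqrt\kappa)$, so that $W_2(X,\pi)\le\epsilon^2/\sqrt d$. Return $X+\sigma G$ with $\sigma=\epsilon/\sqrt d$.

Let $Y\sim\pi$. By (F3) and Pinsker's inequality, $\mathrm{TV}(X+\sigma G,Y+\sigma G)\le\epsilon/2$. Since $\E\nabla f(Y)=0$, smoothness gives $\KL(Y+z\,\|\,\pi)=\E[f(Y+z)-f(Y)]\le|z|^2/2$ for each fixed $z$. By convexity and Pinsker's inequality, $\mathrm{TV}(Y+\sigma G,\pi)\le\sigma\sqrt d/2=\epsilon/2$. The triangle inequality finishes the proof.
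\end{proof}

\end{document}
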